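# Spike Magnitude Governs a Loss of Interpolation in ReLU Random Features under Spiked Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

A random feature model (RFM) with $k$ features is expected to interpolate $m$ samples as soon as $k\ge m$, and its ridgeless error is expected to blow up only near $k=m$. We show that one dominant covariance spike overturns both expectations for ReLU features in the proportional regime. For a spike of magnitude $\theta$ in dimension $n$, we find the limiting rank of the feature matrix. The rank is exactly $\min(m,k)$ up to an explicit boundary at $\theta\asymp n\log n$. Beyond it, the rank decreases to $2n$ and the interpolation threshold moves. Well before the boundary, the singular values after the first $2n$ are exponentially small in $\theta/n$. Their exponents are the areas of explicit planar regions, and the largest rectangles inscribed in the same regions determine the rank. This gives the exact exponential growth rate of the ridgeless generalization error below the boundary and away from $k=m$. With noisy labels, the error diverges at every proportional width once $m/n$ and $k/n$ exceed $2$, whatever the input–label correlation.

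## 1 Introduction

Demir and Doğan (2024) study RFMs on Gaussian inputs with a growing covariance spike. They ask when the spike helps the model learn nonlinear functions, and in their simulations the errors fall as the spike grows. We ask whether the spike can also take something away: *does the RFM remain able to fit its training data?*

> *Under a dominant spike, ReLU features keep about $2n$ well-conditioned directions. Every further direction has a cost exponential in $\theta/n$, and at $\theta\asymp n\log n$ these directions start to disappear.*

**Random feature regression under spiked covariance.** The data are
$$x\sim\mathcal N(0,I_n+\theta\gamma\gamma^T),\qquad y=\sigma_*\Big(\frac{\xi^Tx}{\sqrt{1+\theta\alpha^2}}\Big)+\nu\varepsilon. \tag{1}$$
Here $\gamma,\xi$ are unit vectors, $\alpha=\gamma^T\xi$, and $\varepsilon$ is independent standard Gaussian noise. The matrix $F$ has $k$ independent rows $f_i\sim\mathcal N(0,I_n/(n+\theta))$. Given $m$ samples, let $R\in\mathbb R^{m\times k}$ have entries $R_{ai}=\sigma(f_i^Tx_a)$, and let $\mathbf y$ be the label vector. Set
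$$\hat\omega=\arg\min_\omega\ \tfrac1m\|\mathbf y-R\omega\|^2+\lambda\|\omega\|^2,\qquad \mathcal G=\mathbb E_{(x,y)}\big(y-\hat\omega^T\sigma(Fx)\big)^2 .$$
At $\lambda=0$ we take the minimizer of least norm.

**Why existing surrogates predict the threshold $k=m$.** The noisy linear and noisy polynomial surrogates add independent Gaussian noise to every feature. Their feature matrices therefore have full rank for every $\theta$. No surrogate of this form, of any degree, can show the rank transition found here.

**The transition and its mechanism.** Put $\tau=(1+\theta)/n$, and let $z_a$ and $g_i$ be the standardized spike coordinates of sample $a$ and feature $i$. For large $\tau$, the sign of $f_i^Tx_a$ is usually that of $z_ag_i$. If it always were, the model would be linear on each of two half-spaces, and its rank would be at most $2n$.

Further rank comes from sign flips, which have probability about $\exp(-\tau z_a^2g_i^2/2)$. Informally, samples must be matched to features through these flips. The total cost of the best matching sets the singular values. The rank stops growing when the matching needs flips of probability below $1/n$.

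**Contributions.**

1. **A rank transition.** We obtain the limiting rank for every spike magnitude, and the sharp width needed for interpolation (Theorem 1, Corollary 4).
2. **An area law for the spectrum.** We find the exponents of the small singular values, including the least one below the boundary (Theorem 2).
3. **The growth rate of the generalization error.** We determine this rate as a function of the ridge (Theorem 3). For the smallest ridges, beyond the boundary or at $k\sim m$, we prove a lower bound only.

## 2 Related Work

**Proportional asymptotics and spiked models.** For isotropic data, the ridgeless limit of the asymptotic error is finite away from $k=m$ (Mei and Montanari, 2022), and the RFM has a noisy linear equivalent (Hu and Lu, 2023). The theorems of Demir and Doğan (2024) concern $\theta\asymp n^\beta$ with $\beta<1/2$. Ba et al. (2023) and Demir and Doğan (2025) allow $\beta\le1$. Dandi et al. (2024) obtain deterministic equivalents for a spike of comparable strength in the weights. Like them, we condition on the spike coordinate. These works concern $\tau=O(1)$ and do not address exact rank.

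**Rank of random layers.** Non-polynomial analytic activations give full rank almost surely (Madden and Thrampoulidis, 2023). For bias-free ReLU, Benson et al. (2020) construct special data sets on which full rank fails. Becchetti et al. (2026) prove that width of order $m/\vartheta$ suffices when the sample lines are separated by an angle $\vartheta$. They also bound the least singular value at larger widths. In model (1), $\vartheta\to0$ once $\theta\gg n$, so these bounds require $k/m\to\infty$. We find the sharp threshold and spectral exponents at bounded $k/m$.

**Origins of the tools.** Karhadkar et al. (2023) study Jacobian ranks through activation patterns, and we combine that viewpoint with Rado's theorem. Diagonal dominance of a Hermite tail is a standard device (Panigrahi et al., 2020; Becchetti et al., 2026). For generic matrices of fixed size with exponentially scaled entries, max-plus algebra relates spectral exponents to optimal assignments and diagonal scalings (Hook, 2014; Akian et al., 2016). We borrow the scaling idea for one inequality. In our setting the size diverges and the entries are dependent, with variances that are small because nonzero values are rare.

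## 3 Preliminaries

**Notations.** We write $s_1\ge s_2\ge\cdots$ for singular values. "With high probability" (w.h.p.) means with probability tending to one. Random $o(\cdot)$ and $O(\cdot)$ terms are understood in probability. Constants $c,C>0$ may depend on fixed parameters, but not on $n$. For $N\sim\mathcal N(0,1)$, let $\varphi$ be its density and $P(s)=\mathbb P(|N|\le s)$.

**Suppositions.**

- **S.1** — The inputs and $F$ are as in Section 1, and $\sigma(t)=t_+$.
- **S.2** — $m/n\to\bar m$ and $k/n\to\bar k$, both in $(0,\infty)$. We put $\psi=\min(\bar m,\bar k)$.
- **S.3** — $\sqrt{2\log n/\tau}\to\kappa\in[0,\infty]$.
- **S.4** — $\psi>2$, $\kappa>0$ and $\tau/\log\log n\to\infty$.
- **S.5** — Either $\nu>0$ and $\sigma_*$ has polynomial growth, or $\nu=0$, $\theta\alpha^2$ is bounded, and $\sigma_*$ is Lipschitz and not affine.

**Discussion of Assumptions.** S.1 is the bias-free ReLU model simulated by Demir and Doğan (2024). In S.3, a finite positive $\kappa$ means $\theta\sim2n\log n/\kappa^2$. Smaller spikes have $\kappa=\infty$ and larger ones have $\kappa=0$. The rank theorem uses only S.1–S.3.

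S.4 restricts the other theorems to $n\log\log n\ll\theta=O(n\log n)$. There the spike carries nearly all the input variance, and powers of $\log n$ are $e^{o(\tau)}$. S.5 covers noisy labels at any correlation and noiseless labels at weak correlation.

**The regions $\Omega_r$.** For $0\le r<\psi$, define
$$\Omega_r=\{(s^2,t^2):\ s,t\ge0,\ \bar mP(s)+\bar kP(t)\le r\},\qquad \mathcal A(r)=\operatorname{area}(\Omega_r).$$
The function $\mathcal A$ is continuous and strictly increasing. Also define
$$h(\kappa)=\inf_{st=\kappa}\{\bar mP(s)+\bar kP(t)\},\qquad r_*=\min\{\psi-2,\ h(\kappa)\},$$
with $h(0)=0$ and $h(\infty)=\psi$. When $h(\kappa)<\psi$, it is the first $r$ at which $\Omega_r$ contains a rectangle $[0,s^2]\times[0,t^2]$ of area $\kappa^2$.

As an infimum of increasing concave functions of $\kappa$, $h$ is nondecreasing and concave. It satisfies $\psi P(\sqrt\kappa)\le h(\kappa)\le\min\{\psi,(\bar m+\bar k)P(\sqrt\kappa)\}$. Hence it is continuous on $[0,\infty]$ and positive for $\kappa>0$.

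**Separating the flips.** Write $x_a=\sqrt{1+\theta}\,z_a\gamma+u_a$ and $f_i=(g_i\gamma+v_i)/\sqrt{n+\theta}$, with $u_a,v_i\in\gamma^\perp\cong\mathbb R^{n-1}$. The $z_a,g_i,u_a,v_i$ are independent and standard Gaussian. Let $U,V$ have rows $u_a,v_i$. Then
$$R=\sqrt{\frac n{n+\theta}}\;\Phi,\qquad \Phi_{ai}=(\sqrt\tau z_ag_i+\zeta_{ai})_+,\qquad \zeta=UV^T/\sqrt n .$$
This description is symmetric in samples and features. Put $L_{ai}=\mathbf 1\{z_ag_i>0\}(\sqrt\tau z_ag_i+\zeta_{ai})$ and $S=\Phi-L$. After sorting by signs, $L$ has two diagonal blocks, each of rank at most $n$. Thus
$$\Phi=L+S,\qquad \operatorname{rank}L\le2n,\qquad 0\le S_{ai}\le(|\zeta_{ai}|-\sqrt\tau|z_ag_i|)_+ . \tag{2}$$

## 4 Main Results

We first determine the rank, then the sizes of the nonzero singular values, and finally the generalization error.

### 4.1 The Rank Transition

**Theorem 1.** *Under S.1–S.3:*

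*(i) $\operatorname{rank}(R)/n\to\min\{\psi,\ 2+h(\kappa)\}$ in probability.*

*(ii) If $\kappa>0$ and $2+h(\kappa)>\psi$, then $\operatorname{rank}R=\min(m,k)$ w.h.p.*

*Proof.* Deleting samples with small $|z_a|$ and features with small $|g_i|$ removes almost all flips, which gives the upper bound. For the lower bound, an exact identity reduces the problem to large constant blocks of the activation pattern. Appendix B gives the complete proof. ∎

### 4.2 The Area Law for Singular Values

**Theorem 2.** *Under S.1–S.4:*

*(i) For every $0<r<r_*$,*
$$s_{\lfloor(2+r)n\rfloor}(R)^2=n\exp\Big(-\frac\tau2\big(\mathcal A(r)+o(1)\big)\Big).$$

*(ii) If $2+h(\kappa)>\psi$ and $\bar m\ne\bar k$, then*
$$s_{\min(m,k)}(R)^2=n\exp\Big(-\frac\tau2\big(\mathcal A(\psi-2)+o(1)\big)\Big).$$

*Proof.* We bound products of singular values from above by diagonal scaling, and from below by exposing the features in a suitable order. The bounds match and give (i); see Appendix C. Appendix D rules out an exceptional set of $o(n)$ smaller singular values, which gives (ii). ∎

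**Interpretation: area and rectangle.** As the index $(2+r)n$ increases, the area of $\Omega_r$ gives the decay rate of the singular values. Once $\Omega_r$ contains a rectangle of area $2\log n/\tau$, the subsequent singular values are exactly zero, apart from $o(n)$ of them.

### 4.3 The Generalization Error

**Theorem 3.** *Assume S.1–S.5. Let $\lambda=e^{-p\tau/2}$ with $p\in(0,\infty]$, where $p=\infty$ means $\lambda=0$. Then*
$$\mathcal G\ \ge\ \exp\Big(\frac{\theta}{2n}\big(\min\{p,\mathcal A(r_*)\}+o(1)\big)\Big).$$
*Equality holds in each of the following cases:*

*(i) $p\le\mathcal A(r_*)$;*

*(ii) $2+h(\kappa)>\psi$ and $\bar m\ne\bar k$, for every $p$.*

*At $\lambda=0$, the lower bound holds for every least-squares solution, and so for every interpolator.*

*Proof.* Appendix E shows that, at this exponential scale, $\mathcal G$ is comparable to $\|\hat\omega\|^2$. It also shows that the labels have mass on every proportional band of singular directions. Theorem 2 then determines $\|\hat\omega\|$. ∎

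## 5 Crossing the Rank Boundary

**Corollary 4.** *Assume S.1–S.3 with $0<\kappa<\infty$, and put*
$$\bar k_*=\max\Big\{\bar m,\ \sup_{s>0}\frac{\bar m(1-P(s))-2}{P(\kappa/s)}\Big\}.$$
*If $\bar k>\bar k_*$, then w.h.p. every label vector can be interpolated. If $\bar k<\bar k_*$, then $\operatorname{rank}(R)/m$ converges in probability to a limit below one.*

*Proof.* The function $2+\bar mP(s)+\bar kP(\kappa/s)$ is continuous, with limits $2+\bar k$ and $2+\bar m$ at the ends of $(0,\infty)$. If $\bar k>\bar k_*$, its infimum therefore exceeds $\bar m$. If $\bar k<\bar k_*$, then either $\bar k<\bar m$ or the infimum is below $\bar m$. Apply Theorem 1. ∎

As $\kappa\to0$ with $\bar m>2$, the required width $\bar k_*n$ has order $\sqrt{n\theta/\log n}$.

**Equal width and sample size.** Suppose $\bar m=\bar k=\psi>2$. A critical point in the definition of $h$ satisfies $s\varphi(s)=t\varphi(t)$. If $s<t$, this forces $t>1$ and $P(s)\ge2t\varphi(t)>1-P(t)$. So $h(\kappa)=\psi\min\{1,2P(\sqrt\kappa)\}$, and the boundary is
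$$\theta_*\sim\frac{2\,n\log n}{\big[P^{-1}(1/2-1/\psi)\big]^4}.$$

**Impact of width.** Below the boundary and for $\bar k>\bar m>2$, the ridgeless error is $\exp\big(\frac{\theta}{2n}(\mathcal A(\bar m-2)+o(1))\big)$. The area decreases with $\bar k$ but stays positive. The second descent therefore lowers the exponent without ever restoring a bounded error.

**Impact of spike magnitude.** Beyond the boundary, with $\kappa>0$, the ridgeless error is at least $n^{\mathcal A(h(\kappa))/\kappa^2-o(1)}$. This exponent is the ratio of the area of $\Omega_{r_*}$ to that of its largest inscribed rectangle, so it exceeds one. As $\kappa\to0$, the region approaches $\{\sqrt X+\sqrt Y\le1\}$ after rescaling the axes. The exponent then tends to $(1/6)/(1/16)=8/3$, for all $\bar m,\bar k>2$.

## 6 Conclusion

A dominant spike reduces what ReLU random features can fit. One family of planar regions determines the rank, the small singular values and the growth of the generalization error. We have not proved a matching error bound for $p>\mathcal A(r_*)$ when $\bar m=\bar k$ or $2+h(\kappa)\le\psi$. Noiseless labels with $\theta\alpha^2\to\infty$, and models with biases or several spikes, also remain open.

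## Appendix A: Admissible Bulk Matrices

We use standard Gaussian facts (Vershynin, 2018): Lipschitz concentration, Slepian's inequality, and the fact that the singular values of an $N_1\times N_2$ standard Gaussian matrix, $N_1\ge N_2$, lie within $\sqrt{N_1}\pm(\sqrt{N_2}+o(\sqrt{N_1}))$ w.h.p.

Call $U$ *admissible* if
$$\|U\|\le C\sqrt n,\qquad \max_{a,b}|u_a^Tu_b/n-\delta_{ab}|\le C\sqrt{\log n/n}.$$
Both $U$ and $V$ are admissible w.h.p. Given $z$, $g$ and an admissible $U$, each $\zeta_{ai}$ is Gaussian with variance $1+o(1)$. By (2), uniformly in $a,i$,
$$\mathbb P(S_{ai}\ne0)+\mathbb ES_{ai}^2\le C\exp\big(-(1-o(1))\tau z_a^2g_i^2/2\big). \tag{3}$$
In particular, $\|S\|_F^2=o(n^2)$ when $\tau\to\infty$. In that case we also have $\|\Phi\|_F^2=O(\tau n^2)$.

**Lemma 5.** *Fix an admissible $U$ and let $v$ be standard Gaussian. Let $\phi_a=\varrho_a(u_a^Tv/\sqrt n)$, where the $\varrho_a$ are $C$-Lipschitz. Let $D=\operatorname{diag}(\mathbb E\varrho_a'(u_a^Tv/\sqrt n))$, and let $q_a$ be the squared $L^2$ distance of $\phi_a$ from polynomials of degree at most two in $u_a^Tv$.*

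*(a) $\frac1nDUU^TD+\frac12\operatorname{diag}(q_a)\preceq\operatorname{Cov}\phi\preceq CI$.*

*(b) For an orthogonal projector $Q$, put $E_Q=\mathbb E\|Q\phi\|^2$. Then $\mathbb P(\|Q\phi\|^2<E_Q/4)\le Ce^{-cE_Q}$. For unit $w$, the centered fourth moment of $w^T\phi$ is at most $C$.*

*(c) If $\varrho_a(t)=(b_a+t)_+$, then $q_a\ge c(1+|b_a|)^{-3}\exp(-(1+o(1))b_a^2/2)$.*

*Proof.* The map $v\mapsto\phi$ is $C$-Lipschitz. Gaussian concentration gives (b) and the upper bound in (a).

Let $\rho$ be the correlation matrix of $Uv$. The Hermite expansion gives $\operatorname{Cov}\phi=\sum_{j\ge1}D_j\rho^{\circ j}D_j$, where the diagonal matrix $D_j$ holds the normalized coefficients of degree $j$. The first term is $DUU^TD/n$, and all terms are positive semidefinite. For $j\ge3$, the absolute off-diagonal row sums of $\rho^{\circ j}$ are at most $Cm(\log n/n)^{3/2}=o(1)$. Hence $\rho^{\circ j}\succeq I/2$, which proves (a).

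For (c), rescale, reflect and subtract a linear function to reduce to $(N-t)_+$ with $t\ge0$. Its second moment is
$$\varphi(t)\int_0^\infty x^2e^{-tx-x^2/2}\,dx\ge c\varphi(t)(1+t)^{-3}.$$
Its Hermite coefficients of degrees $0,1,2$ are $O(\varphi(t))$. This proves the bound for large $t$. On bounded intervals the distance is continuous and positive. ∎

## Appendix B: Proof of the Rank Transition

Let $M_{ai}=\mathbf 1\{f_i^Tx_a>0\}$. Then $R=M\circ(XF^T)$, where $X$ has rows $x_a$.

**Lemma 6.** *Almost surely,*
$$\operatorname{rank}R=\min_{I\subseteq[m],\,J\subseteq[k]}\big\{n\operatorname{rank}M_{I,J}+|I^c|+|J^c|\big\}.$$

*Proof.* We use the subspace form of Rado's theorem (Rado, 1942; Lovász, 1977). For subspaces $V_1,\dots,V_k$, the largest rank of a family with one vector from each $V_i$ is $\min_J\{\dim\sum_{i\in J}V_i+|J^c|\}$.

First fix any $0/1$ matrix $M$. Given $X$, column $i$ of $M\circ(XF^T)$ ranges over the column space $V_i$ of $\operatorname{diag}(M_{\cdot i})X$. The dimension of $\sum_{i\in J}V_i$ is the rank of the matrix with rows $M_{a,J}\otimes x_a$.

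As $x_a$ varies, that row ranges over $M_{a,J}\otimes\mathbb R^n$. The sum of these spaces over $a\in I$ has dimension $n\operatorname{rank}M_{I,J}$. By Rado's theorem, the largest value of $\dim\sum_{i\in J}V_i$ is therefore $\min_I\{n\operatorname{rank}M_{I,J}+|I^c|\}$.

Minors are polynomials, so almost every $X$ attains these maxima for all $J$ at once. A second use of Rado's theorem gives the formula for almost every $(X,F)$. There are finitely many matrices $M$, so the formula also holds for the realized pattern. ∎

**Lemma 7.** *Fix $\delta>0$ and $\eta\in(0,2)$, and put $T=\sqrt{(2-\eta)\log n}$. W.h.p., every submatrix of $\zeta$ with both sides at least $\delta n$ has an entry above $T$ and an entry below $-T$.*

*Proof.* Condition on an admissible $U$, so that the columns are independent. Within a column, correlations are at most $\rho_0=C\sqrt{\log n/n}$. By Slepian's inequality, the maximum of the standardized entries over $I$ stochastically dominates $\sqrt{\rho_0}N_0+\sqrt{1-\rho_0}\max_{a\in I}N_a$, where these are independent standard Gaussians.

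Hence $\mathbb P(\max_{a\in I}\zeta_{ai}\le T)\le\pi_n$ for some $\pi_n\to0$, uniformly over $|I|\ge\delta n$. The same holds for $-\zeta$. The total failure probability is at most $2^{m+k+1}\pi_n^{\delta n}\to0$. ∎

**Upper bound in Theorem 1.** We may assume $\kappa<\infty$. Fix $s,t$ with $st>\kappa$. By (3), $S$ has $o(n)$ nonzero entries with $|z_a|>s$ and $|g_i|>t$. By (2),
$$\operatorname{rank}(R)/n\le2+\bar mP(s)+\bar kP(t)+o(1).$$
Optimize over $s,t$ and use the continuity of $h$.

**Lower bound in Theorem 1.** Fix $\kappa'\in(0,\kappa)$, or $\kappa'=0$ if $\kappa=0$, and fix a small $\delta>0$. The following hold w.h.p.:

- The empirical distribution functions of $z$ and $g$ are uniformly $o(1)$-close to the Gaussian one.
- Every row and column of $M$ has a fraction $1/2+o(1)$ of ones, by Hoeffding's inequality.
- By Lemma 7, a block of $M$ with sides at least $\delta n$ contains a one if $z_ag_i\ge-\kappa'$ throughout. It contains a zero if $z_ag_i\le\kappa'$ throughout.

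Suppose $\operatorname{rank}R<\min(m,k)$. Take a minimizer $(I,J)$ in Lemma 6 and put $\ell=\operatorname{rank}M_{I,J}$. Then $\ell\le m/n$, $|I|>n\ell+|J^c|$ and $|J|>n\ell+|I^c|$.

Both sets have size at least $cn$. This is immediate for $\ell\ge1$. For $\ell=0$ the block is nonempty and zero, so $I^c$ and $J^c$ contain at least a fraction $1/2-o(1)$ of the rows and columns.

A $0/1$ matrix of rank $\ell$ has at most $2^\ell$ distinct rows and at most $2^\ell$ distinct columns. Divide $I$ into classes by the row of $M_{I,J}$ and the sign of $z_a$, and divide $J$ likewise. Then $M$ is constant on each product of classes. Discard the classes smaller than $\delta n$, which contain $O(\delta n)$ indices in total.

In each remaining row class, record the $\lceil\delta n\rceil$-th smallest $|z_a|$. Let $s$ be the least recorded value, and define $t$ similarly for columns. All but $O(\delta n)$ indices in $I$ have $|z_a|\ge s$, and all but $O(\delta n)$ in $J$ have $|g_i|\ge t$. The classes attaining $s$ and $t$ give a constant block with sides at least $\delta n$ on which $|z_ag_i|\le st$. Therefore $st\ge\kappa'$, and
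$$\bar mP(s)+\bar kP(t)\ge h(\kappa').$$

*Case 1: both signs occur among the row classes and among the column classes.* The constant blocks equal one where $z_ag_i>0$ and zero where $z_ag_i<0$. So $\ell\ge2$, and
$$\operatorname{rank}(R)/n\ge2+h(\kappa')-O(\delta). \tag{4}$$

*Case 2: only one sign occurs on one side, say among the rows.* Then $|I^c|/n\ge\bar m(1+P(s))/2-O(\delta)$.

If $\ell\ge1$, this gives $\operatorname{rank}(R)/n\ge(\psi+2+h(\kappa'))/2-O(\delta)$. Since $\operatorname{rank}(R)/n\le\psi+o(1)$, we again obtain (4).

If $\ell=0$, all column classes have the opposite sign. Then also $|J^c|/n\ge\bar k(1+P(t))/2-O(\delta)$, so
$$\operatorname{rank}(R)/n\ge\psi+h(\kappa')/2-O(\delta). \tag{5}$$

Letting $\delta\to0$ and $\kappa'\to\kappa$ proves (i). Under the hypotheses of (ii), we can choose $\kappa'$ and $\delta$ so that both (4) and (5) exceed $\psi$. This is impossible, so the rank is full. ∎

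## Appendix C: Proof of the Area Law

Since $n/(n+\theta)=e^{-o(\tau)}$, we may work with $\Phi$. Define
$$Z(t)=P^{-1}(t/\bar m)^2,\qquad G(t)=P^{-1}(t/\bar k)^2,\qquad \mathcal C(r)=\int_0^rZ(t)G(r-t)\,dt.$$
The curve $(Z(t),G(r-t))$ is the upper boundary of $\Omega_r$. Hence
$$\mathcal C'(r)=\int_0^rZ(t)G'(r-t)\,dt=\mathcal A(r).$$
The $j$-th smallest values of $z_a^2$ and $g_i^2$ are $Z(j/n)+o(1)$ and $G(j/n)+o(1)$, uniformly for $j\le(\psi-1)n$.

For $0<r<r_*$ and $N_r=\lfloor(2+r)n\rfloor$, we show that
$$-\frac2{\tau n}\sum_{j\le N_r}\log\frac{s_j(\Phi)^2}{n}\ \to\ \mathcal C(r)\quad\text{in probability.} \tag{6}$$
The summands are monotone in $j$. So $-\frac2\tau\log(s_{N_r}^2/n)$ lies between left and right difference quotients of (6), and Theorem 2(i) follows.

**Upper bound on the product.** Let $\pi_1(X)$ be the area of the part of $\Omega_r$ with first coordinate at most $X$. Let $\pi_2(Y)$ be minus the area of the part with second coordinate above $Y$. Both functions are continuous and nondecreasing, and
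$$\pi_1(X)+\pi_2(Y)=\big|\Omega_r\cap([0,X]\times[0,Y])\big|-\big|\Omega_r\cap((X,\infty)\times(Y,\infty))\big|.$$
This is at most $\min\{XY,\mathcal A(r)\}$, and it equals $XY$ on the upper boundary of $\Omega_r$.

Write $S=D_1\tilde SD_2$, where $D_1=\operatorname{diag}(e^{-\tau\pi_1(z_a^2)/4})$ and $D_2=\operatorname{diag}(e^{-\tau\pi_2(g_i^2)/4})$. By (3) and Markov's inequality, $\|\tilde S\|_F^2\le n^2e^{o(\tau)}$.

Apply Horn's inequality $\prod_{j\le l}s_j(AB)\le\prod_{j\le l}s_j(A)s_j(B)$, and the AM–GM inequality for $\tilde S$. This gives
$$\sum_{j\le N_r-2n}\log\frac{s_j(S)^2}n\le-\frac{\tau n}2\int_0^r\big[\pi_1(Z(t))+\pi_2(G(r-t))\big]dt+o(\tau n).$$
The integral equals $\mathcal C(r)$. By (2), $s_{2n+j}(\Phi)\le s_j(S)$. By AM–GM, the first $2n$ values of $\log(s_j(\Phi)^2/n)$ sum to at most $O(n\log\tau)$. This proves one direction of (6).

**Lower bound on the product.** Fix $\delta\in(0,1/2)$ with $r+4\delta<r_*$.

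*Step 1: about $2n$ well-conditioned directions.* Let $I_\pm$ index the $n$ largest values of $\pm z_a$, and let $J_\pm$ index the $\lfloor(1-\delta)n\rfloor$ largest values of $\pm g_i$. Since $\psi>2$, these coordinates have the indicated signs w.h.p. Put $I_0=I_+\cup I_-$ and $J_0=J_+\cup J_-$.

Consider $w=(w_+,w_-)$ supported on $J_0$ with $g_{J_\pm}^Tw_\pm=0$. Then $\|Lw\|\le C\sqrt n\|w\|$, and
$$(Lw)_{I_\pm}=U_{I_\pm}V_{J_\pm}^Tw_\pm/\sqrt n .$$
The matrix $V_{J_\pm}^T$ has least singular value at least $c\sqrt n$. So does the restriction of $U_{I_\pm}$ to its range, which is an $n\times\lfloor(1-\delta)n\rfloor$ Gaussian matrix. Thus $\|(Lw)_{I_0}\|\ge c\sqrt n\|w\|$.

Since $\|S\|_F^2=o(n^2)$, only $o(n)$ singular values of $S_{\cdot,J_0}$ exceed $c\sqrt n/2$. We obtain a subspace $W\subset\mathbb R^{J_0}$ of dimension $N_0=\lfloor(2-3\delta)n\rfloor$ such that
$$c\sqrt n\|w\|\le\|(\Phi w)_{I_0}\|\le\|\Phi w\|\le C\sqrt n\|w\|\qquad(w\in W). \tag{7}$$
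This construction uses only $z,g,U$ and $(v_i)_{i\in J_0}$. Condition on these variables.

*Step 2: the remaining directions.* Take the $N_1=N_r-N_0$ features with the smallest $|g_i|$. Expose their columns $\phi_1,\dots,\phi_{N_1}$ in decreasing order of $|g_i|$. Let $I_j$ index the $j+\lceil\delta n\rceil$ smallest $|z_a|$. Since $r+4\delta<\psi-2$, these features avoid $J_0$ and these rows avoid $I_0$.

Let $Q_j$ project onto the orthogonal complement of $\Phi W+\operatorname{span}(\phi_1,\dots,\phi_{j-1})$. By (7), every vector in $\Phi W$ has a fixed fraction of its norm on $I_0$. Therefore $\|Q_1w\|\ge c\|w\|$ for all $w$ supported on $I_j$. Moreover, $Q_j$ agrees with $Q_1$ on a subspace of codimension at most $j-1$. It follows that $\sum_{a\in I_j}(Q_j)_{aa}\ge cn$.

By Lemma 5(a,c), conditionally on the earlier columns,
$$\mathbb E\|Q_j\phi_j\|^2\ge n\exp\Big(-\frac\tau2\big[Z(j/n+\delta)\,G(r+3\delta-j/n)+o(1)\big]\Big). \tag{8}$$
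The product in the exponent is the area of a rectangle inscribed in $\Omega_{r+4\delta}$. Because $r+4\delta<h(\kappa)$, it is bounded by a constant smaller than $\kappa^2$. So the right side of (8) is at least $n^\eta$ for some $\eta>0$. By Lemma 5(b) and a union bound, w.h.p. every $\|Q_j\phi_j\|^2$ is at least a quarter of it.

Restrict $\Phi$ to the orthogonal sum of $W$ and the $N_1$ chosen coordinates. The Gram determinant of this restriction is at most $\prod_{j\le N_r}s_j(\Phi)^2$. It is also at least $(cn)^{N_0}\prod_j\|Q_j\phi_j\|^2$. Hence the left side of (6) is at most
$$\int_0^{r+3\delta}Z(t+\delta)G(r+3\delta-t)\,dt+o(1)\le\mathcal C(r+4\delta)+o(1).$$
Letting $\delta\to0$ proves (6). ∎

## Appendix D: The Least Singular Value

By symmetry, assume $\bar k>\bar m$. The upper bound in Theorem 2(ii) follows from part (i) by letting $r\uparrow\bar m-2$.

For the lower bound, fix a small $\epsilon>0$ and put
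$$\mu=n\,e^{-\tau(\mathcal A(\bar m-2)/2+\epsilon)},\qquad \mu'=\mu e^{-3\epsilon\tau},\qquad d=n/\log^3n .$$
Split the columns by index into $\Phi_0,\Phi_1,\Phi_2$, in proportions $1-2\delta,\delta,\delta$. Both $h$ and $\mathcal A$ are continuous in $\bar k$. So for small $\delta$, part (i) shows that $K_0=\Phi_0\Phi_0^T$ has $o(n)$ eigenvalues below $\mu$. Condition on $z$, $U$ and $\Phi_0$.

*Step 1: a covariance bound in all directions.* Choose a constant $B$ so that $E=\{a:|z_a|>B\}$ has at most $n/2$ elements w.h.p. Then $U_E$ has least singular value at least $c\sqrt n$. Hence, for $w\in\mathbb R^m$,
$$\|U^Tw\|/\sqrt n\ge c\|w_E\|-C\|w_{E^c}\|.$$
Let $\Sigma_g$ be the covariance of a column with spike coordinate $g$, and suppose $|g|\le\sqrt\epsilon/B$. Lemma 5(c) gives $q_a\ge e^{-\epsilon\tau}$ for $a\notin E$. The matrices $D$ of Lemma 5 for $g$ and $-g$ sum to $I$. Therefore
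$$w^T(\Sigma_g+\Sigma_{-g})w\ge\frac{\|U^Tw\|^2}{2n}+e^{-\epsilon\tau}\|w_{E^c}\|^2\ge ce^{-\epsilon\tau}\|w\|^2. \tag{9}$$

*Step 2: from $o(n)$ small eigenvalues to $d$.* For the columns $\phi_j$ of $\Phi_1$, put $K_j=K_{j-1}+(\mu/n)\phi_j\phi_j^T$. Let $\Pi_j$ be the spectral projector of $K_j$ onto $[0,\mu']$. Denote the final matrices by $K$ and $\Pi$. We claim that $\operatorname{rank}\Pi\le d$ w.h.p.

The total increase of $\log\det(K_j+\mu'I)$ is at most
$$\log\frac{\det(K_0+\mu I)}{\det(K_0+\mu'I)}+\log\det\Big(I+\frac{\Phi_1^T\Phi_1}n\Big)\le m\log2+o(n\tau)+O(n\log\tau)=o(n\tau). \tag{10}$$
By the matrix determinant lemma, the $j$-th increment is at least
$$\log\big(1+e^{3\epsilon\tau}\|\Pi_{j-1}\phi_j\|^2/(2n)\big).$$

Suppose $\operatorname{rank}\Pi_{j-1}>d$. By (9), for each $|g|\le\sqrt\epsilon/B$ at least one sign satisfies $\operatorname{tr}(\Pi_{j-1}\Sigma_{\pm g})\ge ce^{-\epsilon\tau}d$. This bound diverges for small $\epsilon$, because $\tau=O(\log n)$. By Lemma 5(b) and S.4, the increment is then at least $\epsilon\tau$ with conditional probability at least $c$.

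If $\operatorname{rank}\Pi>d$, this applies at every step. Azuma's inequality then gives a total increase of at least $cn\tau$, outside an event of probability $o(1)$. This contradicts (10) and proves the claim.

*Step 3: removing the last small eigenvalues.* Condition also on $\Phi_1$, and let
$$T=\{w:\|w\|=1,\ w^TKw\le\mu'/\log^3n\}.$$
Every $w\in T$ satisfies $\|(I-\Pi)w\|^2\le\log^{-3}n$.

W.h.p., at least $2N_2$ columns of $\Phi_2$ have $|g_i|\le\log^{-2}n$, where $N_2=\lfloor cn/\log^2n\rfloor$. Given their indices, they are i.i.d. Pair them and let $\chi_1,\dots,\chi_{N_2}$ be the differences.

For these columns, $\sqrt\tau|g_i|\max_a|z_a|\to0$, so $cI\preceq\Sigma_{g_i}\preceq CI$ by Lemma 5. The fourth-moment bound and the Paley–Zygmund inequality give constants $b,q>0$ with $\mathbb P(|w^T\chi_1|\ge2b)\ge q$ for all unit $w$. The conditional mean of such a column is within squared distance $\tau\|z\|^2/\log^4n\le Cd$ of its value at $g=0$. Thus
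$$\mathbb E\|\Pi\chi_1\|^2\le Cd,\qquad \mathbb E\|\chi_1\|^2\le Cn .$$

We use Mendelson's small-ball inequality (Tropp, 2015, Proposition 5.1). With probability at least $1-e^{-t^2/2}$,
$$\inf_{w\in T}\Big(\sum_l(w^T\chi_l)^2\Big)^{1/2}\ge bq\sqrt{N_2}-2\mathcal W-bt,\qquad \mathcal W=\mathbb E\sup_{w\in T}\frac1{\sqrt{N_2}}\sum_l\varepsilon_lw^T\chi_l,$$
where the $\varepsilon_l$ are independent random signs. Splitting $w$ along $\Pi$ gives $\mathcal W\le C\sqrt d=o(\sqrt{N_2})$. With $t=\log n$, we obtain $\|\Phi_2^Tw\|^2\ge cn/\log^2n$ on $T$ w.h.p.

For unit vectors outside $T$, use $\Phi\Phi^T\succeq K$. Altogether, $s_m(\Phi)^2\ge\mu'/\log^3n$ w.h.p. Letting $\epsilon\to0$ completes the proof. ∎

## Appendix E: Proof of the Generalization Rate

**Lemma 8.** *Under S.1–S.4, w.h.p. and for all $\omega$ simultaneously,*
$$e^{-o(\tau)}\|\omega\|^2\le\mathbb E_x(\omega^T\sigma(Fx))^2\le\tfrac2m\|R\omega\|^2+e^{o(\tau)}\|\omega\|^2 .$$

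*Proof.* Condition on the spike coordinate $z$ of the test input, and apply Lemma 5 with $V$ in place of $U$. The event $\sqrt\tau|z|\max_i|g_i|\le1$ has probability at least $c/\log n$. On it, the conditional covariance of $\sigma(Fx)$ is at least $(c/\tau)I$. This proves the lower bound.

For the upper bound, let $u$ be the bulk part of $x$. W.h.p. over $F$, we have $\|\sigma(Fx)\|^2\le C(nz^2+\|u\|^2)$. Let $\tilde\sigma$ equal $\sigma(Fx)$ when its squared norm is at most $n\log^2n$, and zero otherwise. Then $\Sigma=\mathbb E\tilde\sigma\tilde\sigma^T$ is within $o(1)$ of the untruncated second moment in operator norm.

Put $b=\log^4n$, and let $\tilde\sigma_a$ be the truncated training features. Given $F$, the matrices
$$(\Sigma+bI)^{-1/2}(\tilde\sigma_a\tilde\sigma_a^T+bI)(\Sigma+bI)^{-1/2}$$
are independent and positive semidefinite. They have mean $I$ and norm at most $B=1+n/\log^2n$. By the matrix Chernoff bound (Tropp, 2012), their average dominates $I/2$ except with probability $ke^{-m/(8B)}\to0$. Hence $\Sigma\preceq2R^TR/m+bI$. ∎

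**Lemma 9.** *Assume S.1–S.5 and fix $\delta>0$. If $Q$ is an orthogonal projector of rank at least $\delta n$ determined by $R$, then $\|Q\mathbf y\|^2\ge cn$ w.h.p.*

*Proof.* If $\nu>0$, then given the inputs and $F$, the variable $\|Q\mathbf y\|^2/\nu^2$ is noncentral chi-square with $\operatorname{rank}Q$ degrees of freedom. The claim follows.

If $\nu=0$, then $y_a=\sigma_*(b_0z_a+b_1u_a^Te)$ for a unit vector $e$, where $b_0^2+b_1^2=1$ and $b_1^2=(1-\alpha^2)/(1+\theta\alpha^2)\ge c$. Rotating $U$ and $V$ together leaves $R$ unchanged. So the law of $(R,\mathbf y)$ is unchanged if we take $e=v/\|v\|$ for an independent standard Gaussian $v$. Replacing $e$ by $v/\sqrt n$ then changes $\mathbf y$ by $O(1)$ in norm.

A Lipschitz non-affine function is not a polynomial of degree at most two. By continuity and compactness, the quantities $q_a$ of Lemma 5 are therefore bounded below for all but $\delta n/2$ rows. Parts (a) and (b) of that lemma finish the proof. ∎

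**Proof of Theorem 3.** Let $e_j$ be the left singular vectors of $R$, and write $s_j=s_j(R)$. Then
$$\|\hat\omega\|^2=\sum_{j:\,s_j>0}\frac{s_j^2}{(s_j^2+m\lambda)^2}(e_j^T\mathbf y)^2 .$$
Choose $0<r'<r<r_*$ with $\mathcal A(r)<p$. For $N_{r'}<j\le N_r$, Theorem 2(i) gives $s_j^2>m\lambda$. Lemma 9, applied to this band, gives
$$\|\hat\omega\|^2\ge cn/s_{N_{r'}}^2=e^{\tau(\mathcal A(r')+o(1))/2}.$$
We also have $\mathcal G\ge\frac12\mathbb E_x(\hat\omega^T\sigma(Fx))^2-\mathbb Ey^2$, and $\mathbb Ey^2$ is constant. Apply Lemma 8 and let $\mathcal A(r')\uparrow\min\{p,\mathcal A(r_*)\}$ to obtain the lower bound. Any other least-squares solution has larger norm, so the bound applies to it too.

For the upper bound, $\|R\hat\omega\|^2\le\|\mathbf y\|^2=O(n)$. Lemma 8 therefore gives $\mathcal G\le O(1)+e^{o(\tau)}\|\hat\omega\|^2$. In case (i), use $\|\hat\omega\|^2\le\|\mathbf y\|^2/(m\lambda)$. In case (ii) with $p>\mathcal A(r_*)$, use $\|\hat\omega\|\le\|\mathbf y\|/s_{\min(m,k)}$ and Theorem 2(ii). Finally, $\tau\sim\theta/n$. ∎
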